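# Throughput Limits of Location-Blind Channel Access for Clustered D2D Caching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In clustered device-to-device (D2D) caching networks, a request is often served by a randomly chosen device of the same cluster, and the number of simultaneous links is tuned numerically. This paper bounds what such tuning can achieve. We assume Poisson cluster centers, Gaussian scattering, Rayleigh fading, no noise, and a fixed signal-to-interference ratio (SIR) threshold $\theta$. We consider all access schemes that act independently across clusters without knowledge of positions or fading. The benchmark is one link per cluster, which Amer et al. adopt as a simplifying assumption. First, for every path loss exponent $\alpha>2$ and every $\theta\ge1$, any such scheme gains less than 30% in throughput over the benchmark, even with per-link power control. Second, for $\alpha=4$ and equal powers within a cluster, the benchmark is optimal at every cluster density if and only if $\theta\ge36/\pi^2$ (5.62 dB). For other exponents we give a sufficient and a necessary condition, which do not match. The results bound how far such schemes can improve the offloading gain and delay in the model of Amer et al.

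**Index Terms**—D2D caching, Thomas cluster process, slotted ALOHA, spatial reuse, converse bounds.

## I. Introduction

Devices that store popular files can serve one another over D2D links and so relieve the base stations. Since devices gather in groups, such networks are often modeled by Poisson cluster processes. A basic design choice is how many links a cluster should run at once. We review the work on this choice, first for general clustered networks and then for caching networks.

Ganti and Haenggi [2] derive the success probability of a link of fixed length in a clustered network, and compare its transmission capacity with that of a Poisson network. Afshang, Dhillon and Chong [3] place both ends of a link in the same Gaussian cluster. They find an optimal mean number of active links and report significant gains over one link per cluster. Their study covers both a random serving device and a serving device chosen by distance. A similar optimum is reported for millimeter-wave networks in [4]. However, these works evaluate particular access laws and give no converse over all of them.

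For caching networks, Amer et al. [1] serve each request from a random catering device. They optimize the offloading gain and the energy under slotted ALOHA. To make the delay tractable, they switch to one link per cluster, whose coverage probability has a closed form [5]. Later work tunes the ALOHA probability by bisection [6] and develops the spectrum partitioning further [7]. To our knowledge, the loss caused by the one-link assumption has not been bounded.

In this paper, we show that this loss is small, and often zero, among *location-blind* schemes. These schemes act independently across clusters and use neither positions nor fading. The class contains both schemes of [1], but not the distance-based selection in [3]. Our contributions are the following.

- For $\alpha>2$ and $\theta\ge1$, every location-blind scheme has throughput below $1.3$ times that of one link per cluster (Theorem 1).
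- Suppose that the links of a cluster use equal powers. If $\alpha=4$ and $\theta\ge36/\pi^2$, or if $\alpha>2$ and $\theta\ge5^\alpha$, one link per cluster is exactly optimal at every density (Theorem 2).
- If $\theta^{2/\alpha}\Gamma(1+2/\alpha)\Gamma(1-2/\alpha)<3$, two links beat one in sufficiently dense networks (Theorem 3). Hence $36/\pi^2$ is the exact threshold for $\alpha=4$, the exponent used in the numerical results of [1].

Section II gives the model, Section III the general bound, and Section IV the exact results. Section V treats offloading and delay, Section VI gives numerical values, and Section VII concludes.

## II. System Model

### A. System Setup

Cluster centers form a Poisson point process of density $\lambda_p$ in the plane. Devices have independent $\mathcal N(0,\sigma^2I_2)$ offsets from their centers. A transmitter of power $P$ is received at distance $r$ with power $Pgr^{-\alpha}$, where $\alpha>2$ and the gains $g$ are independent unit exponentials. Noise is neglected, and a link succeeds if its SIR exceeds $\theta$. Put

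$$\delta=2/\alpha,\qquad c=\theta^\delta,\qquad K=c\,\Gamma(1+\delta)\Gamma(1-\delta),\qquad \kappa=4\pi\sigma^2\lambda_pK .$$

### B. Content Delivery and Channel Access

In a slot, each cluster draws a *mark*: a number $m\ge0$ of links and their powers $P_1,\dots,P_m>0$. Each link has its own transmitter and a non-transmitting receiver, both in that cluster.

A scheme is **location-blind** if the marks are i.i.d. across clusters, are independent of all positions and fading, and satisfy $0<\mathbb E\sum_iP_i^\delta<\infty$. It is **equal-power** if always $P_1=\dots=P_m$. The common power may vary between clusters.

In [1], caches, requests and the choice of catering device are independent of positions, so a per-cluster rule based on them is location-blind. Slotted ALOHA with access probability $p$ and mean cluster size $\bar n$ corresponds to a Poisson $m$ with mean $p\bar n$.

The **throughput** $T$ is the expected number of successful links of a typical cluster. We write $\rho=\mathbb P(m\ge1)$, and $T_m$ for the throughput when every cluster runs exactly $m$ links at unit power.

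## III. Maximum Throughput

We first express $T$ through two functions. One measures the service that a cluster gives to its own receivers. The other measures the area that it blocks for other clusters.

Let $N_\lambda$ be Poisson with weights $e_k(\lambda)=e^{-\lambda}\lambda^k/k!$, and let $G_\lambda$ be a unit-scale gamma variable of shape $1+N_\lambda$. Its density and Laplace transform are

$$\sum_ke_k(\lambda)e_k(s)=e^{-\lambda-s}I_0(2\sqrt{\lambda s}),\qquad \mathbb Ee^{-tG_\lambda}=\frac{e^{-\lambda t/(1+t)}}{1+t}.\tag{1}$$

It increases stochastically with $\lambda$, and $\mathbb P(G_\lambda>s)=\mathbb P(N_\lambda\ge N_s')$ for an independent Poisson variable $N'_s$. The density is log-concave by the product formula for $I_0$. Hence its logarithmic derivative is at most $\lambda-1$, and its hazard rate is nondecreasing with initial value $e^{-\lambda}$.

Let $V$ be independent of these variables, with $\mathbb P(V>v)=1/(1+v^{1/\delta})$. Its median is $1$, and $c\,\mathbb EV=K$. Let $\tilde V$ be an independent size-biased copy. For $a>0$, define

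$$h_a(u)=\mathbb P(G_u>2caV),\qquad \mu_a=\text{law of }G_a/2,\qquad \nu_a=\text{law of }G_{2ca\tilde V}.$$

The function $h_a$ increases in $u$. We write $\mu_a(H)=\int H\,d\mu_a$, and likewise for $\nu_a$. For a given mark, put $w_i=P_i^\delta$ and $H_i=\prod_{j\ne i}h_{w_ja}$. Define $S$ and $\Psi$ by $S(0)=0$ and

$$S'(a)=\sum_iw_ie^{-w_ia}\mu_{w_ia}(H_i),\qquad \Psi(a)=\frac1{2K}\int_0^\infty\Big(1-\prod_jh_{w_ja}(u)\Big)du .$$

A bar denotes the average over the mark.

**Lemma 1.** *For every location-blind scheme,*

$$T=\int_0^\infty e^{-\kappa\bar\Psi(a)}\,d\bar S(a),\qquad \Psi'(a)=\sum_iw_i\,\nu_{w_ia}(H_i).\tag{2}$$

*If $\bar S\le g(\bar\Psi)$, then $T\le\int_0^\infty g(t)\kappa e^{-\kappa t}dt$. If $\theta\ge1$, then $S\le1$. Moreover,*

$$\mu_a(h_a)=\mathbb P\big(G_{a/3}>\tfrac43caV\big),\qquad \nu_a(h_a)=\mathbb P\big(G_{ca\tilde V}>caV\big).\tag{3}$$

*Proof:* The proof is in Appendix A. ∎

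For one unit-power link, $S=1-e^{-a}$ and $\Psi=a$. Thus $T_1=1/(1+\kappa)$, which is Lemma 6 of [1]. Running this link with probability $\rho$ gives $T=\rho/(1+\rho\kappa)$.

**Theorem 1.** *For $\alpha>2$ and $\theta\ge1$, every location-blind scheme satisfies*

$$T\le\frac{1-e^{-\kappa}}{\kappa}<1.3\,T_1 .$$

*Proof:* We have $c\ge1$ and $\mathbb P(\tilde V\ge1)\ge\frac12$. Writing $N_{2a}$ as a sum of two independent copies of $N_a$ gives, for $k\ge1$,

$$\mathbb P(N_{2ca\tilde V}\ge k)\ge\tfrac12\mathbb P(N_{2a}\ge k)\ge\tfrac12(1+e^{-a})\mathbb P(N_a\ge k)\ge e^{-a}\mathbb P(N_a\ge k).$$

Hence, for every nonnegative nondecreasing $H$,

$$\nu_a(H)\ge e^{-a}\mathbb EH(G_a)\ge e^{-a}\mu_a(H).$$

So $S'\le\Psi'$ term by term, and $\bar S\le\min(1,\bar\Psi)$. Lemma 1 gives the first inequality.

The function $(1+\kappa)(1-e^{-\kappa})/\kappa$ is largest at the positive root of $e^\kappa=1+\kappa+\kappa^2$, which lies in $(1.79,1.80)$. There it equals $1+\kappa/(1+\kappa+\kappa^2)<1.3$. ∎

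## IV. Optimal Number of Active Links

### A. Optimality of One Link

Consider $m=n+1$ links at unit power. For fixed $a$, drop the subscript $a$ and put

$$Q_n=\nu(h^n),\qquad R_n=\mu(h^n)/Q_n .$$

Then $S'=e^{-a}R_n\Psi'$. The next lemma reduces optimality at all densities to a bound on $R_n$.

**Lemma 2.** *Let $\theta>1$ and let $n\ge1$ be an integer. Suppose that, for all $a>0$,*

$$R_n\le\max\big\{e^{-na(1+Q_n)/2},\ 1-1/c\big\}.\tag{4}$$

*Then $S\le1-e^{-\Psi}$.*

*Proof:* The proof is in Appendix B. ∎

To handle all $n$ at once, we bound the moments of $h$ through first moments. Define

$$Z=-\ln h,\qquad q(y)=\frac{1-e^{-2y}}{2y},\qquad C_a=\frac1{64}\Big(e^{2a}+3e^a+\frac{e^a}{1+e^a}\Big).$$

**Lemma 3.** *The following hold for all $\alpha>2$, $a>0$ and real $n\ge0$.*

1. *$Q_n\ge q(nZ(0)/2)$ and $Q_n\ge1/(n+1)$.*
2. *Let $n\ge1$. If $\nu(h)\ge1-v\ge\frac12$, then $Q_n\ge\int_0^1(1-2vt)^ndt$. If $\nu(h)\ge q(y)\ge\frac12$, then $Q_n\ge q(ny)$.*
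3. *$\mu(Z)\ge\frac23e^{-a/3}Z(0)$. If $0\le x\le\mu(Z)$, then $\mu(h^n)\le\exp(-nx+C_an^2x^2)$.*
4. *If $a\le\frac12$, then $R_n$ is nonincreasing in $n$.*

*Proof:* The proof is in Appendix C. ∎

**Lemma 4.** *Inequality (4) holds for all $a>0$ and all integers $n\ge1$ if either*

$$\text{(a)}\ \ \alpha=4\text{ and }\theta\ge36/\pi^2,\qquad\text{or}\qquad\text{(b)}\ \ \alpha>2\text{ and }\theta\ge5^\alpha .$$

*Proof:* The proof is in Appendix D. ∎

**Theorem 2.** *Assume (a) or (b). For all $\lambda_p,\sigma>0$, every equal-power location-blind scheme satisfies*

$$T\le\frac{\rho}{1+\rho\kappa}\le T_1 .$$

*The first bound is attained by running one unit-power link with probability $\rho$.*

*Proof:* Every nonempty mark satisfies $S\le1-e^{-\Psi}$. At unit power, this is an equality for $m=1$ and follows from Lemmas 2 and 4 for $m\ge2$. A common power only rescales $a$.

Jensen's inequality, conditional on $m\ge1$, gives $\bar S\le\rho(1-e^{-\bar\Psi/\rho})$. Lemma 1 then yields

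$$T\le\int_0^\infty\rho(1-e^{-t/\rho})\kappa e^{-\kappa t}dt=\frac{\rho}{1+\rho\kappa}.\qquad∎$$

### B. Sharpness of the Threshold

**Theorem 3.** *Fix $\alpha>2$, $\theta>0$ and $m\ge2$. As $\lambda_p\sigma^2\to\infty$,*

$$T_m-T_1=\Big(1-\frac1m\Big)\Big(1-\frac K3\Big)\frac1{\kappa^2}+o(\kappa^{-2}).$$

*Consequently, for $\alpha=4$, one link per cluster is optimal among equal-power location-blind schemes at every density if and only if $\theta\ge36/\pi^2$.*

*Proof:* We have $\mathbb P(G_\lambda\le s)\le s$, and the ratio of the two sides tends to $1$ as $\lambda,s\to0$. By (3) and dominated convergence, as $a\to0$,

$$\mu(1-h)=\tfrac43Ka+o(a),\qquad \nu(1-h)=Ka+o(a).$$

Also $1-h\le2Ka$ uniformly in $u$. Hence $R_n=1-nKa/3+o(a)$ and $\Psi=ma+o(a)$, so

$$\frac{dS}{d\Psi}=1-\frac{1+nK/3}{m}\,\Psi+o(\Psi).$$

Since $S(\infty)\le m$, the range $\Psi>\varepsilon$ contributes at most $me^{-\kappa\varepsilon}$ to (2). Therefore

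$$T_m=\frac1\kappa-\frac{1+nK/3}{m\kappa^2}+o(\kappa^{-2}).$$

Subtracting $T_1=1/(1+\kappa)$ gives the expansion. For $\alpha=4$ we have $K=\frac\pi2\sqrt\theta$, so $K<3$ exactly when $\theta<36/\pi^2$. Theorem 2 gives the other direction. ∎

**Remark.** For $\alpha=4$, the spectral efficiency $T_1\log_2(1+\theta)$ is the product of $\theta^{-1/2}\log_2(1+\theta)$ and $\theta^{1/2}/(1+\kappa)$. Both factors increase for $\theta\le3.9$. So the best threshold for one link always exceeds $36/\pi^2\approx3.65$, and Theorem 2 applies at that threshold.

## V. Offloading Gain and Delay

### A. Offloading Gain

Let $\bar m=\mathbb Em<\infty$. A typical active link succeeds with probability $\mathrm P_c=T/\bar m$. For ALOHA, this is the exact value of the probability $\mathbb P(R_1>R_0)$ in the offloading formula of [1]. Since $\rho\le\min(1,\bar m)$, under the assumptions of Theorem 2 we get

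$$\mathrm P_c\le\frac1{\max(1,\bar m)+\bar m\kappa}.$$

For $\bar m\le1$, one link run with probability $\bar m$ attains this bound. ALOHA is strictly worse, because it has $\rho=1-e^{-\bar m}<\bar m$.

The offloading formula of [1] is nondecreasing in $\mathrm P_c$. Its joint optimum over caching and equal-power location-blind access, at a given $\bar m\le1$, is thus obtained by inserting $1/(1+\bar m\kappa)$ into Lemma 3 of [1].

### B. Delay

Keep the two-queue model of [1], and let an access scheme serve the D2D queue at rate $TW_1\log_2(1+\theta)$ divided by the mean file size. Here $W_1$ is the D2D share of the total bandwidth $W$. The delay is nonincreasing in this rate. Let $D^*(W)$ be the optimal value of problem P4 in [1], which uses $T=T_1$.

Under (a) or (b), no equal-power location-blind scheme achieves a delay below $D^*(W)$, whatever the caching probabilities and bandwidth split. For $\theta\ge1$ and arbitrary powers, no location-blind scheme achieves a delay below $D^*(1.3W)$. Indeed, by Theorem 1, one link on bandwidth $1.3W_1$ is at least as fast.

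## VI. Numerical Results

Table I evaluates the closed forms for $\alpha=4$ and $\lambda_p=20$ clusters/km², the values used in [1]. No simulation is involved.

**Table I. Successful links per cluster and slot**

| $\sigma$ | $T_1$ at 0 dB | Theorem 1 bound at 0 dB | Gain at most | Equal-power optimum at 6 dB |
|---|---|---|---|---|
| 10 m | 0.962 | 0.981 | 2.0% | 0.927 |
| 30 m | 0.738 | 0.842 | 14.1% | 0.585 |
| 50 m | 0.503 | 0.636 | 26.3% | 0.337 |
| 100 m | 0.202 | 0.248 | 23.0% | 0.113 |

At the default parameters of [1], namely $\sigma=10$ m and 0 dB, location-blind access and power control can gain at most 2%. At 6 dB, one link attains the last column.

## VII. Conclusion

For location-blind access in the Gaussian cluster model with $\theta\ge1$, spatial reuse inside a cluster gains less than 30%. With equal powers and $\alpha=4$, it gains nothing at any density precisely when $\theta\ge36/\pi^2$. Larger gains require something outside the model, such as knowledge of positions or channels, coordination between clusters, or interference cancellation.

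We do not claim that the constants $1.3$ and $5^\alpha$ are tight. The exact threshold remains open for $\alpha\ne4$ and for unequal powers within a cluster.

## Appendix A: Proof of Lemma 1

The formula for $T$ is a reparametrization of the standard calculation in [2], [3]. Choose the unit of length so that $4\pi\sigma^2=1$. The centers then have density $\kappa/K$, and the offset density is $f(x)=2e^{-2\pi|x|^2}$.

Put a receiver at the origin and describe a center $x$ by $u=2\pi|x|^2$. Then $dx=du/2$ for radial integrands, and $u$ is a unit exponential for the receiver's own cluster. If a transmitter of the cluster at $x$ lies at distance $r$ from the origin, the Rice law says that $\pi r^2$ is distributed as $G_u/2$. Call its distribution function $F_u$. By (1),

$$e^{-u}F_u'(a)=e^{-a}F_a'(u),\tag{5}$$

and $F_a'$ is the density of $\mu_a$.

Let link $i$ have length $r$, with $\pi r^2=w_ia$. Under Rayleigh fading, an interferer of power $P_j$ at distance $r_j$ multiplies the success probability by

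$$\Big(1+\theta\frac{P_jr^\alpha}{P_ir_j^\alpha}\Big)^{-1}=\mathbb P(cw_jaV<\pi r_j^2).$$

The average of this factor over the interferer's offset is $h_{w_ja}(u)$. By Slivnyak's theorem and the Poisson generating functional, the other clusters contribute $e^{-\kappa\bar\Psi(a)}$. The link's own cluster contributes $w_i\int e^{-u}F_u'(w_ia)H_i(u)\,du\,da$. Summing over $i$ and using (5) gives the formula for $T$.

By (1),

$$-\partial_ah_a(u)=\mathbb E\Big[2cV\sum_ke_k(u)e_k(2caV)\Big]=2K\,\frac{d\nu_a}{du},\tag{6}$$

which gives $\Psi'$.

Since $Ka\max_iw_i\le\Psi\le Ka\sum_iw_i$, the function $\bar\Psi$ increases continuously from $0$ to $\infty$. Fubini's theorem gives $T=\int\bar S\,\kappa e^{-\kappa\bar\Psi}d\bar\Psi$, which proves the bound involving $g$.

The value $S(\infty)$ is the expected number of the cluster's transmitters that one test receiver can decode when the other clusters are absent. For $\theta\ge1$, at most one transmitter is decodable at a point, a standard fact used for example in [8]. Hence $S\le1$.

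Finally, compose the Laplace transforms in (1). If $u$ is distributed as $G_a/2$, then $G_u$ is distributed as $\frac32G_{a/3}$. If $u$ is distributed as $G_\lambda$, then $G_u$ is distributed as $2G_{\lambda/2}$. This gives (3). ∎

## Appendix B: Proof of Lemma 2

We first show that

$$1-S(a)\ge(1-1/c)e^{-a}.\tag{7}$$

Fix $u$, and let $\tau$ satisfy $\mathbb P(\tau>t)=h_t(u)^n$. Conditional on $u$, the value of $S(a)$ is

$$m\int_0^ah_t(u)^n\,dF_u(t)=m\,\mathbb EF_u(\min(\tau,a)).$$

At SIR threshold $1$, the function $h_t$ is replaced by $h_{t/c}$, and still at most one transmitter is decodable. Hence $m\,\mathbb EF_u(c\tau)\le1$.

Let $0<t\le a$ and $\xi=1-F_u(t)$. The nondecreasing hazard rate gives $F_u(ct)\ge1-\xi^c$. Concavity of $s\mapsto1-\xi^s$ gives $1-\xi^{c-1}\ge(1-1/c)(1-\xi^c)$. Therefore

$$\frac{F_u(t)}{F_u(ct)}\le1-\xi\,\frac{1-\xi^{c-1}}{1-\xi^c}\le1-(1-1/c)(1-F_u(a)).$$

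Taking $t=\min(\tau,a)$ shows that the last expression bounds the conditional value of $S(a)$. By (5), $\int e^{-u}(1-F_u(a))du=e^{-a}$, and (7) follows.

Next, by (6), $(1-h_a)/(2Ka)$ is the density of $\nu^*=a^{-1}\int_0^a\nu_t\,dt$. This law is stochastically smaller than $\nu_a$. Since $Q_j$ is convex in $j$ and $Q_1\le1$,

$$\Psi=a\sum_{j=0}^n\nu^*(h^j)\le a+a\sum_{j=1}^nQ_j\le a+\frac{na(1+Q_n)}2.\tag{8}$$

Combining (4), (7) and (8) gives $S'\le\Psi'\max\{e^{-\Psi},1-S\}$. The function $\Delta=1-S-e^{-\Psi}$ vanishes at $0$, and $\Delta'\ge0$ wherever $\Delta<0$. Hence $\Delta\ge0$. ∎

## Appendix C: Proof of Lemma 3

We use two known facts.

- *Cut criterion* [9]. Let $A$ and $B$ be nonincreasing functions of one random variable, with equal means. If $A-B$ changes sign at most once, from $+$ to $-$, then $\mathbb Eg(A)\ge\mathbb Eg(B)$ for convex $g$.
- *Sub-Gaussian bound* [10]. If $B$ has the law $\mathrm{Beta}(\beta_1,\beta_2)$, then $\mathbb Ee^{t(B-\mathbb EB)}\le\exp\big(t^2/(8(\beta_1+\beta_2+1))\big)$ for all real $t$.

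Let $j_k=\mathbb Ee_k(2caV)$. From $h(u)=\mathbb P(N_u\ge N'_{2caV})$ and (6),

$$h'(u)=\sum_kj_{k+1}e_k(u),\qquad \frac{d\nu}{du}=\frac1{2Ka}\sum_k(k+1)j_{k+1}e_k(u).\tag{9}$$

*Part 1.* The ratio of $d\nu/du$ to $h'$ is proportional to the mean of $k+1$ under the weights $j_{k+1}u^k/k!$, so it increases in $u$. Thus, under $\nu$, the variable $1-h$ has a nonincreasing density on $(0,1)$, and $Z$ has a nonincreasing density on $(0,Z(0))$. Each is stochastically smaller than the uniform law on its interval. This gives both bounds.

*Part 2.* A nonincreasing density is a mixture of uniform densities (Khinchine's representation). So $1-h$ is distributed as $UD$, with $U$ uniform on $(0,1)$ and $D\in[0,1]$ independent of $U$. Here $\mathbb ED=2\nu(1-h)\le2v$, and Jensen's inequality gives $Q_n\ge\mathbb E(1-2vU)^n$.

For the second claim, take $v=1-q(y)$. The variables $1-2vU$ and $e^{-2yU}$ have equal means. Their difference is concave in $U$ and vanishes at $0$. The cut criterion gives $\mathbb E(1-2vU)^n\ge q(ny)$.

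*Part 3.* Let $\Pi_k(s)=\sum_{i\le k}e_i(s)$. This is a survival function in $s$, with hazard rate $r(s)=e_k(s)/\Pi_k(s)$, and $r(s)/s^k$ is nonincreasing. Hence

$$-\ln\Pi_k(s)=\int_0^sr\ge\frac{s\,r(s)}{k+1}=\frac{e_{k+1}(s)}{\Pi_k(s)}.$$

Multiply by $\Pi_k(s)$ and average over $k=N_u$ and $s=2caV$. Concavity of $-t\ln t$ gives $h'\le-h\ln h$, so $Z(u)e^u$ is nondecreasing. In particular,

$$\mu(Z)\ge Z(0)\mu(e^{-u})=\tfrac23e^{-a/3}Z(0).$$

Let $\beta=2e^{-a}$ and $B(u)=(1-F_a(u))^{1/\beta}$. Under $\mu$, the variable $B$ is $\mathrm{Beta}(\beta,1)$, with mean $\beta/(\beta+1)$. The hazard rate of $\mu$ is at least $\beta$, so $B(u)e^u$ is nonincreasing and $Z/B$ is nondecreasing. The cut criterion applies to $\mu(Z)B/\mathbb EB$ and $Z$. Together with $x\le\mu(Z)$ and the sub-Gaussian bound, it gives

$$\mu(e^{-nZ})\le\mathbb Ee^{-nxB/\mathbb EB}\le\exp\Big(-nx+\frac{(\beta+1)^2}{8\beta^2(\beta+2)}n^2x^2\Big).$$

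The fraction equals $C_a$.

*Part 4.* By (9), $e^u\,d\nu/du$ is nondecreasing. The density of $\mu$ has logarithmic derivative at most $2a-2\le-1$. So $d\mu/d\nu$ is nonincreasing. Now $R_n$ is the mean of $d\mu/d\nu$ under the law $h^n\,d\nu/Q_n$. Its derivative in $n$ is the covariance of $d\mu/d\nu$ with the increasing function $\ln h$, which is nonpositive. ∎

## Appendix D: Proof of Lemma 4

Write $\ln q(y)=-y+\omega(y)$, where $\omega(y)=\ln(\sinh y/y)$. By the product formula for $\sinh$, the ratio $\omega(y)/y^2$ decreases. The function $C_a$ is increasing and convex, with $C_{0.18}<0.0871$ and $C_{0.5}<0.13$. We also use, for integers $n\ge1$,

$$h^n\le\frac{(1-1/n)^{n-1}}{n}\cdot\frac h{1-h},\tag{10}$$

which follows by maximizing $h^{n-1}(1-h)$.

### Case (a)

Here $c\ge6/\pi$. Both $h$ and $\nu$ depend on $(c,a)$ only through $b=ca$. Lowering $c$ with $b$ fixed raises $a$. This raises $\mu_a(h^n)$ and lowers the right side of (4). We may therefore take $c=6/\pi$, so that $K=3$ and $b\,\mathbb EV=3a$.

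**Step 1: first moments.** As a function of the center $x$, we have $1-h=f*k_a$, where $k_a(x)=1/(1+(\pi|x|^2/b)^2)$. Plancherel's theorem gives

$$\int(1-h)^2dx=a\int|\hat k_1(\xi)|^2e^{-\pi|\xi|^2/a}d\xi .$$

By (6), the derivative of the left side in $a$ is $2K\nu(1-h)$. Since $(1+t)e^{-t}\le1$, that of the right side is at most $\int k_1^2=K/2$. Hence

$$\nu(h)\ge3/4.\tag{11}$$

Put $L(t)=\mathbb Ee^{-tV}$, $\gamma=\frac43e^{-a/3}$ and $\ell=\mathbb Ee^{-b\tilde V}=-\frac2\pi L'(b)$. From (3),

$$\mu(h)\le L(\gamma b),\qquad \nu(h)\ge L(b)+3a\ell(1-\ell).\tag{12}$$

The first bound uses the hazard rate of $G_{a/3}$. For the second, write $\nu(h)=\mathbb P(N_{b\tilde V}\ge N'_{bV})$ and keep only the cases $N'_{bV}\in\{0,1\}$.

In terms of the sine and cosine integrals [11, §5.2],

$$L(t)=1-t\big[\mathrm{Ci}(t)\sin t+(\tfrac\pi2-\mathrm{Si}(t))\cos t\big].$$

We need three values:

$$L(0.43)=0.608\ldots,\qquad L(1.07)=0.359\ldots,\qquad \ell\big|_{a=0.18}=0.427\ldots$$

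Let $x_1(a)=-\ln L(\gamma b)$. By (12) and Jensen's inequality, $x_1\le\mu(Z)$ and $x_1\le4a$. Both $-\ln L$ and $\gamma b=\frac8\pi ae^{-a/3}$ are increasing and concave for $a\le1$, hence so is $x_1$. The values above give $x_1(0.18)\ge0.488$ and $x_1(0.5)\ge1$.

**Step 2: a criterion for $a\le\frac12$.** Suppose that $X,Y>0$ satisfy

$$aX\le x_1,\qquad \nu(h)\ge q(aY)\ge\tfrac12,\qquad X-Y\ge1,\tag{13}$$

$$E:=X-Y-C_aX^2+\omega(Y)\ge\max\Big\{0.742,\ \frac{1+q(Y)}2\Big\}.\tag{14}$$

We claim that (4) follows. For real $n\ge1$ with $z=na\le1$, Lemma 3 gives $Q_n\ge q(zY)$ and

$$\ln\frac{q(zY)}{\mu(h^n)}\ge z(X-Y)-z^2C_aX^2+\omega(zY)\ge z(1-z)+z^2E\ge\frac z2\big(1+q(zY)\big).$$

The second inequality uses $\omega(zY)\ge z^2\omega(Y)$, and the third uses the convexity of $q$. Since $Q\mapsto Qe^{-z(1+Q)/2}$ increases on $[0,1]$, we obtain $R_n\le e^{-z(1+Q_n)/2}$.

For $n\ge1/a$, part 4 of Lemma 3 gives $R_n\le R_{1/a}\le e^{-E}\le e^{-0.742}<1-\pi/6$. This proves the claim.

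**Step 3: $0<a\le0.18$.** Take $X=x_1/a$ and $Y=X-1$. By Step 1, $1.7\le Y\le3$.

Jensen's inequality, applied twice, gives

$$L(b)-L(\gamma b)=3a\int_1^\gamma\mathbb Ee^{-tb\tilde V}dt\ge3a\int_1^\gamma\ell^t\,dt\ge3a(\gamma-1)\ell^{7/6}.$$

As a function of $a$, $\ell$ is convex and decreases from $1$. So $0.42\le\ell\le1-a$, and in this range $\ell^{1/6}\ge(3+\ell)/4$. Also $\gamma-1\ge\frac13-\frac{4a}9$. By (12),

$$\frac{\nu(h)-e^{-x_1}}{3a}\ge\ell\Big[\Big(\frac13-\frac{4a}9\Big)\frac{3+\ell}4+1-\ell\Big].$$

The right side is concave in $\ell$. At $\ell=0.42$ it exceeds $0.334$. At $\ell=1-a$ it is at least $\frac13+\frac{a(5-17a)}{36}$. It is therefore at least $\frac13$ throughout.

With $y=aY\le3a\le0.54$, this yields

$$\nu(h)\ge e^{-a-y}+a\ge e^{-y}(1+ay)\ge e^{-y}(1+y^2/3)\ge q(y)>\tfrac12 .$$

So (13) holds. Since $\omega(3)>1.2$, we have $\omega(Y)\ge\frac2{15}Y^2$. Minimizing the resulting quadratic over all real $Y$ gives

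$$E\ge1-0.0871(1+Y)^2+\tfrac2{15}Y^2>0.748 .$$

As $q(Y)\le q(1.7)<0.3$, (14) holds.

**Step 4: $0.18\le a\le\frac12$.** Put $r=1/a\in[2,50/9]$, and take $X=1.6+0.2r$ and $Y=0.304r$. Concavity gives $x_1\ge0.2+1.6a=aX$. Also $\frac12<q(0.304)<\frac34$ and $X-Y=1.6-0.104r>1$. With (11), this proves (13).

Convexity gives $C_a\le0.064+0.132a$. Since $Y<1.7$ and $\omega(1.7)>0.44$, we have $\omega(Y)\ge0.15Y^2$. Expanding,

$$E\ge1.35-0.151r+0.0113r^2-0.338/r .$$

The derivative of the right side is convex and is negative at both endpoints. So the minimum is at $r=50/9$, where the value exceeds $0.79$. As $q(Y)\le q(0.608)<0.58$, (14) holds.

**Step 5: $a\ge\frac12$.** By (11) and Lemma 3, $Q_n\ge2(1-2^{-n-1})/(n+1)$. Hence $(1-\pi/6)Q_n$ exceeds $0.357$, $0.277$ and $0.223$ for $n=1,2,3$, and exceeds $0.92/(n+1)$ for $n\ge4$.

We have $h(u)=\mathbb E[\chi^2/(1+\chi^2)]$ with $\chi=G_u/(2b)$. The bound $\chi^2/(1+\chi^2)\le\chi/2$ and Jensen's inequality give, respectively,

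$$h\le\frac{\pi(1+u)}{24a},\qquad \frac h{1-h}\le\mathbb E\chi^2=\Big(\frac\pi{12a}\Big)^2(2+4u+u^2).$$

The first three moments of $u$ under $\mu$ are

$$\frac{1+a}2,\qquad\frac{2+4a+a^2}4,\qquad\frac{6+18a+9a^2+a^3}8 .$$

The resulting bounds decrease in $a$. At $a=\frac12$ they give

$$\mu(h^2)<0.245,\qquad\mu(h^3)<0.155,\qquad\mu\big(h/(1-h)\big)<1.67 .$$

This settles $n=2,3$. For $n\ge4$, (10) gives $\mu(h^n)\le1.67\cdot\frac{27}{64n}<0.89/(n+1)$.

For $n=1$ and $a\ge0.7$, we have $\mu(h)\le\pi(3+a)/(48a)<0.35$. For $n=1$ and $\frac12\le a\le0.7$, (11) and (12) give $R_1\le\frac43L(1.07)<0.48<e^{-a}$. Thus (4) holds in every case.

### Case (b)

Here $c\ge25$. Since $\mathbb P(V\le v)\le v$, we have

$$h(u)\le\frac{1+u}{2ca}.\tag{15}$$

Let $z_0=-\ln(1-1/c)$, so that $1/c\le z_0<0.041$. It suffices to show that $-\ln R_n\ge\min(na,z_0)$.

First let $a\le\frac12$. Apply parts 1 and 3 of Lemma 3 with $x=0.56Z(0)$. Since $\omega(\frac12)>0.0413$, for $t=nZ(0)\le1$ we get

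$$-\ln R_n\ge0.06t-0.13(0.56t)^2+\omega(t/2)\ge0.06t .$$

By part 4, $-\ln R_n\ge0.06\min(nZ(0),1)$ for all $n$. The value $Z(0)=-\ln\mathbb Ee^{-2caV}$ is concave and increasing in $a$, and vanishes at $a=0$. At $a=z_0$ it is at least $\ln2>z_0/0.06$, by (15). So $0.06Z(0)\ge\min(a,z_0)$, and the claim follows.

Now let $a\ge\frac12$, and put $u_0=a+3$. By (15), $1-h(u_0)\ge0.82$. The function $1-h$ decreases, whereas $e^u(1-h(u))$ is a power series with nonnegative coefficients. Therefore

$$\frac1{1-h(u)}\le\frac{1+e^{u-u_0}}{0.82}.$$

By (1), $\mu(e^u)=2e^a$, so $\mu(h/(1-h))\le(1+2e^{-3})/0.82-1<0.35$. Now (10) and $Q_n\ge1/(n+1)$ give $R_n\le0.7<1-1/c$. ∎
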